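# HIGHER-ORDER KUHN-TUCKER OPTIMALITY CONDITIONS FOR SUMS OF NONCONVEX SET-VALUED MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The higher-order Fritz John and Kuhn-Tucker conditions of Xu and Peng are extended to set-valued problems whose objective and constraint are finite sums and whose cones have nonempty interiors. Near cone-subconvexlikeness of the derivative is assumed for one distinguished term only, which may be zero. The other terms are arbitrary and are placed at the nodes of a tree. Suppose that the normalized multipliers of the distinguished term form a set of finite dimension $d$. Then, after at most $d$ nodes are deleted, one of these multipliers satisfies the conditions of all orders and all critical directions on each remaining subtree, for variations that leave the terms outside that subtree unchanged. The number $d$ is best possible. For Hilbert image spaces of any dimension, $O(\varepsilon^{-2})$ deleted nodes give the same conclusion up to a relative error $\varepsilon$, and this order is optimal.

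**Key words:** *set-valued optimization, higher-order tangent derivative, Kuhn-Tucker condition, weak minimizer, near cone-subconvexlikeness, treewidth*

**Mathematics Subject Classification:** *90C29, 90C46, 49J53, 52A35*

## 1 Introduction

Multiplier rules in set-valued optimization are usually obtained by differentiating the data and separating two convex sets. Corley [9] gave first-order rules in this way, and Li, Teo and Yang [14] gave rules of higher order. Xu and Peng [19] introduced the higher-order $M$-tangent derivative and proved Fritz John and Kuhn-Tucker conditions [19, Theorems 4.2 and 4.4] in which the objective and the constraint are differentiated separately. Khanh and Tung [13] and Bao, Khanh and Tung [7] obtained higher-order conditions with complementary slackness under Hölder metric subregularity. Tang and Yu [17] obtained separated conditions by means of radial derivatives.

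The theorems of [19] have two restrictions. The pair of derivatives must be nearly cone-subconvexlike in the sense of Yang, Li and Wang [20], and the multiplier may change with the order and the directions. Neither restriction can simply be omitted. García-Castaño and Melguizo-Padial [10] avoid convexity by using convex processes in place of linear multipliers.

For linear multipliers, two classical theories measure what is lost without convexity. The index theorems of Agrachev and Sarychev [2] and Arutyunov [4] give one multiplier that satisfies the second-order condition on a subspace of bounded codimension. Aubin and Ekeland [5] bounded the duality gap for sums of functions of independent variables. The first theory requires smoothness and concerns order two, while the second is approximate. We know of no exact counterpart of arbitrary order for nonsmooth or set-valued data.

The aim of this paper is to give such a counterpart for sums $F=F_0+\dots+F_N$ and $G=G_0+\dots+G_N$, with cones that have nonempty interiors. The convexity assumption of [19] is imposed on $(F_0,G_0)$ alone, and the other terms are placed on a tree. If the normalized multipliers of $(F_0,G_0)$ form a set of finite dimension $d$, we delete at most $d$ nodes. One multiplier then serves each remaining subtree, at every order and in all critical directions that leave the other terms unchanged (Theorems 4.3 and 4.5). The case $N=0$ contains the two theorems of [19]. An approximate version holds in Hilbert image spaces of any dimension (Theorem 4.6). Theorem 4.9 and Example 4.11 show that the first bound is exact and that the second has the optimal order.

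The tools come from combinatorial geometry. The proof of Proposition 3.4 follows the topological method of Aharoni and Haxell [3]. For one-node subtrees, that proposition is a case of the colorful Helly theorem of Kalai and Meshulam [12]. Proposition 3.5 adapts Maurey's random sampling [15]; see also [1].

## 2 Basic Concepts

Let $X,Y,Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex cones with nonempty interiors, and let $C^*,D^*$ be their dual cones. Put $W=Y\times Z$ and $K=C\times D$, and fix $e\in\operatorname{int}K$. A pair $\lambda=(s^*,k^*)$ acts on $W$ by $\lambda(y,z)=s^*(y)+k^*(z)$. We write $\operatorname{cone}M=\{tp:t\ge0,\ p\in M\}$ and $(F,G)(x)=F(x)\times G(x)$. Set-valued maps may have empty values.

**Definition 2.1** ([20])**.** A map $\varphi:E\to2^W$ is nearly $K$-subconvexlike on $E$ if $\operatorname{clcone}(\varphi(E)+K)$ is convex.

**Definition 2.2** ([19])**.** Let $F:X\to2^Y$ and $\hat y\in F(\hat x)$. Then $y\in M^{(m)}F(\hat x,\hat y,u_1,v_1,\dots,u_{m-1},v_{m-1})(x)$ if, for all $t_n\to0^+$ and $x_n\to x$, there exist $y_n\to y$ such that, for large $n$,
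$$\hat y+\sum_{i=1}^{m-1}t_n^iv_i+t_n^my_n\in F\Big(\hat x+\sum_{i=1}^{m-1}t_n^iu_i+t_n^mx_n\Big)+C .$$
For maps into $Z$, the cone $D$ replaces $C$.

In the next two definitions, $F':X'\to2^Y$ and $G':X'\to2^Z$ are defined on a normed space $X'$, and $0\in(F',G')(0)$.

**Definition 2.3.** A *critical system of order $m\ge1$* is a list $J$ of triples $(u_i,v_i,w_i)\in X'\times(-C)\times(-D)$, $i=1,\dots,m-1$. Put
$$\varphi_J(x)=M^{(m)}F'(0,0,u_1,v_1,\dots)(x)\times M^{(m)}G'(0,0,u_1,w_1,\dots)(x),$$
and let $L_J$ be the span of the vectors $(v_i,0)$ and $(0,w_i)$. Let $\psi_J(x)$ be the set of $p\in W$ such that, for every $t_n\to0^+$, there exist $x_n\to x$ and $p_n\to p$ with
$$\sum_{i=1}^{m-1}t_n^i(v_i,w_i)+t_n^mp_n\in(F',G')\Big(\sum_{i=1}^{m-1}t_n^iu_i+t_n^mx_n\Big)+K\tag{2.1}$$
for large $n$.

Thus $\psi_J$ is the higher-order adjacent derivative [6] of $(F',G')+K$. Taking $x_n=x$ shows that $\varphi_J(x)\subset\psi_J(x)$.

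**Definition 2.4.** Let $\varepsilon\ge0$. A functional $\lambda$ is *$\varepsilon$-universal* for $(F',G')$ if
$$\lambda(p)\ge-\varepsilon\|p\|\qquad\text{for all }p\in\psi_J(X')+L_J$$
and all critical systems $J$ of all orders. It is *universal* if this holds with $\varepsilon=0$.

**Remark 2.5.** A universal $\lambda=(s^*,k^*)$ satisfies, for every $m$ and every $J$, the inequality of [19]:
$$\inf_{x\in X'}\Big(s^*\big(M^{(m)}F'(0,0,u_1,v_1,\dots)(x)\big)+k^*\big(M^{(m)}G'(0,0,u_1,w_1,\dots)(x)\big)\Big)\ge0 .\tag{2.2}$$
It also satisfies $s^*(v_i)=k^*(w_i)=0$ whenever $\psi_J(X')\ne\emptyset$. Universality is preserved by restriction to a subspace of $X'$ and by weak* limits.

From now on, $N\ge0$ and
$$F=\sum_{i=0}^NF_i,\qquad G=\sum_{i=0}^NG_i,\qquad \hat y=\sum_{i=0}^N\hat y_i,\qquad \hat z=\sum_{i=0}^N\hat z_i,\tag{2.3}$$
where $F_i:X\to2^Y$, $G_i:X\to2^Z$, $\hat y_i\in F_i(\hat x)$ and $\hat z_i\in G_i(\hat x)$.

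**Definition 2.6.** For $S\subset\{0,\dots,N\}$, let $X_S$ be the subspace of all $\xi\in X$ such that
$$F_i(x+t\xi)=F_i(x),\qquad G_i(x+t\xi)=G_i(x)$$
for all $i\notin S$, $x\in X$ and $t\in\mathbb R$. For $\xi\in X_S$, put
$$F_S(\xi)=\sum_{i\in S}\big(F_i(\hat x+\xi)-\hat y_i\big),\qquad G_S(\xi)=\sum_{i\in S}\big(G_i(\hat x+\xi)-\hat z_i\big).$$

Let $\mathcal T$ be any tree with nodes $1,\dots,N$; it is empty if $N=0$. A *subtree* is a nonempty connected set of nodes. For example, if the $i$-th term depends only on $(x_{i-1},x_i)$, one takes a path. For $S=\{i,\dots,l\}$, the variables $x_i,\dots,x_{l-1}$ are then free in $X_S$.

A simplicial complex is *$n$-connected* if it is nonempty and every continuous map into it from a sphere of dimension at most $n$ extends to the ball. For $n=-1$ this means only that it is nonempty.

**Lemma 2.7** ([8, Lemma 10.3])**.** *Let $n\ge0$. If two simplicial complexes are $n$-connected and their intersection is $(n-1)$-connected, then their union is $n$-connected.*

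A *tree decomposition* of a finite graph assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the nodes whose bags contain a given vertex must form a subtree. The *treewidth* is the least $\omega$ for which there is such a decomposition with bags of size at most $\omega+1$.

**Lemma 2.8** ([16])**.** *A graph of treewidth $\omega$ has a family $\mathcal B$ of nonempty connected vertex sets with two properties. Any two members share a vertex or are joined by an edge. Every set of at most $\omega$ vertices is disjoint from some member.*

## 3 Tangent Image Cones on a Tree

In this section, derivatives of all orders are collected in one cone for each group of terms. We then prove two separation results for these cones, which need not be convex.

**Definition 3.1.** The *tangent image cone* $A_S$ consists of all $p\in W$ such that, for every $r_n\to0^+$, there exist $\xi_n\to0$ in $X_S$ and $p_n\to p$ with
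$$r_np_n\in(F_S,G_S)(\xi_n)+K\qquad\text{for large }n.$$

Clearly $A_S$ is a cone, $0\in A_S$ and $A_S+K\subset A_S$.

**Proposition 3.2.** (i) *If $S\cap S'=\emptyset$, then $A_S+A_{S'}\subset A_{S\cup S'}$. In particular, $A_S$ increases with $S$.*

(ii) *For every critical system $J$ of $(F_S,G_S)$, one has $\psi_J(X_S)+L_J\subset A_S$.*

*Proof.* (i) Let $\xi\in X_S$ and $\xi'\in X_{S'}$. The terms in $S$ are invariant along $\xi'$, and those in $S'$ are invariant along $\xi$. Hence $\xi+\xi'\in X_{S\cup S'}$ and
$$(F_{S\cup S'},G_{S\cup S'})(\xi+\xi')=(F_S,G_S)(\xi)+(F_{S'},G_{S'})(\xi').$$
It remains to add the two inclusions of Definition 3.1 for the same sequence $r_n$.

(ii) Let $p\in\psi_J(x)$ and $l=\sum_i(\alpha_iv_i,\beta_iw_i)$. Given $r_n\to0^+$, apply (2.1) with $t_n=r_n^{1/m}$, and call the argument on its right side $\xi_n$. Then $\xi_n\to0$. For large $n$,
$$-\sum_{i=1}^{m-1}\big((t_n^i-\alpha_it_n^m)v_i,\ (t_n^i-\beta_it_n^m)w_i\big)\in K .$$
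Adding this vector to (2.1) gives $r_n(p_n+l)\in(F_S,G_S)(\xi_n)+K$. □

Choose a root of $\mathcal T$. The *top* of a subtree is its node nearest to the root, and *depth* means distance from the root. We use the following fact.

$(*)$ If two subtrees $R$ and $S$ meet, and the top of $R$ is not deeper than the top of $S$, then $R$ contains the top of $S$.

Indeed, both tops lie on the path from a common node to the root.

Let $\mathcal V$ be a finite indexed family of subtrees, with repetitions allowed. A *$q$-packing* is a set of $q$ pairwise disjoint members. Let $\Delta_q(\mathcal V)$ be the simplicial complex whose faces are the subsets of $q$-packings. Part (i) below is classical (see [11]). Part (ii) also follows from the shellability of independence complexes of chordal graphs [18]. We include direct proofs.

**Proposition 3.3.** (i) *If $\mathcal V$ has no $(q+1)$-packing, then some set of at most $q$ nodes meets all its members.*

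(ii) *If $q\ge1$ and $\mathcal V$ has a $q$-packing, then $\Delta_q(\mathcal V)$ is $(q-2)$-connected.*

*Proof.* We may assume $\mathcal V\ne\emptyset$. Let $S$ be a member whose top $\tau$ is deepest. By $(*)$, every member that meets $S$ contains $\tau$.

(i) The members not containing $\tau$ are disjoint from $S$, so they have no $q$-packing. Apply induction on $q$ to them and add the node $\tau$.

(ii) We use induction on the number of members. The case $q=1$ is clear, so let $q\ge2$.

Suppose first that no other member meets $S$. Then $\Delta_q(\mathcal V)$ contains the cone with apex $S$ over $\Delta_{q-1}(\mathcal V\setminus\{S\})$, which is contractible. The remaining faces are the $q$-packings without $S$. Each of them is a $(q-1)$-simplex attached along its whole boundary. Repeated use of Lemma 2.7 gives the assertion.

Suppose next that another member $R$ meets $S$. Then $\tau\in R$, so every member disjoint from $R$ is disjoint from $S$. Thus $R$ can be replaced by $S$ in any packing. By induction, $\Delta'=\Delta_q(\mathcal V\setminus\{R\})$ is $(q-2)$-connected. If $R$ belongs to no $q$-packing, we are done.

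Otherwise, let $\mathcal V'$ consist of the members disjoint from $R$. By induction, $\Delta''=\Delta_{q-1}(\mathcal V')$ is $(q-3)$-connected. Adding $S$ to its packings shows that $\Delta''\subset\Delta'$. Now $\Delta_q(\mathcal V)$ is the union of $\Delta'$ and the cone with apex $R$ over $\Delta''$, and these two complexes intersect in $\Delta''$. Lemma 2.7 applies. □

In the next two propositions, $\Lambda\subset W^*$ is a nonempty weak* compact convex set such that
$$\max_{\lambda\in\Lambda}\lambda(a_1+\dots+a_n)\ge0\tag{3.1}$$
whenever $a_i\in A_{S_i}$ and $S_1,\dots,S_n$ are pairwise disjoint subtrees. A *marked subtree* is a pair $(S,a)$ with $a\in A_S$. Packings of marked subtrees are defined by their first components.

**Proposition 3.4.** *If $\Lambda$ has finite dimension $d$, then there exist $\lambda\in\Lambda$ and a set $I$ of at most $d$ nodes such that $\lambda\ge0$ on $A_S$ for every subtree $S$ disjoint from $I$.*

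*Proof.* Suppose that the assertion is false. By Proposition 3.3(i), every $\lambda\in\Lambda$ then lies in a relatively open set
$$O(\mathcal P)=\{\mu\in\Lambda:\mu(a)<0\text{ for all }(S,a)\in\mathcal P\},$$
where $\mathcal P$ is a $(d+1)$-packing of marked subtrees.

The set $\Lambda$ is homeomorphic to a $d$-simplex. By the Lebesgue number lemma, it has a finite triangulation in which the closed star of each vertex $\mu$ lies in some $O(\mathcal P_\mu)$. For a simplex $\sigma$, let $\mathcal V_\sigma$ be the union of the $\mathcal P_\mu$ over the vertices of $\sigma$. Let $\mathcal V$ be the union of all $\mathcal P_\mu$. Then
$$\lambda(a)<0\qquad\text{for }\lambda\in\sigma,\ (S,a)\in\mathcal V_\sigma .\tag{3.2}$$

The complexes $\Delta_{d+1}(\mathcal V_\sigma)$ increase with $\sigma$, and they are $(d-1)$-connected by Proposition 3.3(ii). Extending successively over the simplices of dimensions $0,1,\dots,d$, we obtain a continuous map
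$$h:\Lambda\to\Delta_{d+1}(\mathcal V),\qquad h(\sigma)\subset\Delta_{d+1}(\mathcal V_\sigma)\text{ for all }\sigma.$$
Compose $h$ with the map into $W$ that sends each vertex $(S,a)$ to $a$ and is affine on each face. This gives a continuous map $b:\Lambda\to W$. By (3.2), $\lambda(b(\lambda))<0$ for all $\lambda$. Each $b(\lambda)$ is a convex combination of the marks of a packing, so it is a sum of the kind appearing in (3.1).

Identify the affine hull of $\Lambda$ with $\mathbb R^d$. Let $\gamma(\lambda)$ be the gradient of the affine function $\mu\mapsto\mu(b(\lambda))$. By Brouwer's theorem, the map $\lambda\mapsto\operatorname{proj}_\Lambda(\lambda+\gamma(\lambda))$ has a fixed point $\bar\lambda$. The characterization of the projection gives
$$\mu(b(\bar\lambda))\le\bar\lambda(b(\bar\lambda))<0\qquad\text{for all }\mu\in\Lambda,$$
which contradicts (3.1). □

**Proposition 3.5.** *Let $W$ be a Hilbert space, $\rho=\sup_{\lambda\in\Lambda}\|\lambda\|$ and $\varepsilon>0$. Then there exist $\lambda\in\Lambda$ and a set $I$ of at most $14\rho^2/\varepsilon^2$ nodes such that $\lambda(a)\ge-\varepsilon\|a\|$ for all $a\in A_S$ and all subtrees $S$ disjoint from $I$.*

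*Proof.* Put $q=\lfloor14\rho^2/\varepsilon^2\rfloor+1$, and suppose that the assertion is false. By Proposition 3.3(i), for each $\lambda\in\Lambda$ there is a $q$-packing with unit marks whose sum $b$ satisfies $\lambda(b)<-\varepsilon q$. By compactness, finitely many packings suffice for all $\lambda$. By the minimax theorem, some convex combination $\bar b$ of their sums satisfies
$$\lambda(\bar b)<-\varepsilon q\qquad\text{for all }\lambda\in\Lambda.\tag{3.3}$$

List the members of the packings with positive coefficients as $(S_j,a_j)$, in order of nondecreasing depth of their tops. Give each member the coefficient $\theta_j$ of its packing. Then
$$\bar b=\sum_j\theta_ja_j,\qquad\sum_j\theta_j=q,\qquad\sum_{j:\,\tau\in S_j}\theta_j\le1\quad\text{for every node }\tau.$$
Write $i\prec j$ if $i<j$ and $S_i\cap S_j\ne\emptyset$. By $(*)$, $\sum_{i\prec j}\theta_i\le1$ for each $j$. Put
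$$c_i=1+\sum_{j:\,i\prec j}\theta_j,\qquad\pi_i=\frac{\theta_i}{2c_i}.$$
Then $\sum_i\theta_ic_i\le2q$, and $\sum_{i\prec j}\pi_i\le\frac12$ for each $j$.

Let $\beta_i$ be independent random variables with values in $\{0,1\}$ and means $\pi_i$. Define
$$\zeta_j=\frac{\beta_j}{\pi_j}\prod_{i\prec j}\frac{1-\beta_i}{1-\pi_i},\qquad b=\sum_j\theta_j\zeta_ja_j .$$
The subtrees with $\zeta_j\ne0$ are pairwise disjoint, so $b$ is always a sum of the kind appearing in (3.1). Also $\mathbb E\zeta_j=1$.

We estimate the covariances using $\prod(1-\pi_i)^{-1}\le1+2\sum\pi_i$, which holds when $\sum\pi_i\le\frac12$. First,
$$\operatorname{Var}\zeta_j\le\mathbb E\zeta_j^2\le2/\pi_j=4c_j/\theta_j .$$
If $j\ne l$ and $S_j$ meets $S_l$, then $\zeta_j\zeta_l=0$, so the covariance is $-1$. If $S_j\cap S_l=\emptyset$, then
$$0\le\operatorname{Cov}(\zeta_j,\zeta_l)=\prod_{i\prec j,\ i\prec l}(1-\pi_i)^{-1}-1\le2\sum_{i\prec j,\ i\prec l}\pi_i .$$
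Since $|\langle a_j,a_l\rangle|\le1$, it follows that
$$\mathbb E\|b-\bar b\|^2\le4\sum_i\theta_ic_i+2\sum_i\theta_ic_i+2\sum_i\pi_ic_i^2=7\sum_i\theta_ic_i\le14q .$$
Some outcome therefore has $\|b-\bar b\|\le\sqrt{14q}$. For this outcome, (3.3) gives
$$\lambda(b)<-\varepsilon q+\rho\sqrt{14q}<0\qquad\text{for all }\lambda\in\Lambda,$$
which contradicts (3.1). □

## 4 Higher-Order Kuhn-Tucker Optimality Conditions

For the maps in (2.3), we study the problem
$$\text{(VP)}\qquad\min F(x)\qquad\text{s.t. }G(x)\cap(-D)\ne\emptyset,\ x\in X,$$
whose feasible set is denoted by $\hat E$.

**Definition 4.1.** Let $\hat x\in\hat E$ and $\hat y\in F(\hat x)$. The pair $(\hat x,\hat y)$ is a *local weak minimizer* of (VP) if $(F(\hat E\cap U)-\hat y)\cap(-\operatorname{int}C)=\emptyset$ for some neighborhood $U$ of $\hat x$.

We make the following assumption.

**(H)** The pair $(\hat x,\hat y)$ is a local weak minimizer of (VP), and $\hat z\in-D$. A critical system $J_0$ of $(F_{\{0\}},G_{\{0\}})$ is given. Its derivative $\varphi_0:=\varphi_{J_0}$ has nonempty image and is nearly $K$-subconvexlike on $X_{\{0\}}$.

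No convexity, continuity or derivability is assumed for the terms $1,\dots,N$. Define
$$\Lambda=\big\{\lambda=(s^*,k^*)\in C^*\times D^*:\ \lambda(e)=1,\ k^*(\hat z)=0,\ \lambda=0\text{ on }L_{J_0},\ \lambda\ge0\text{ on }\varphi_0(X_{\{0\}})\big\}.$$
This set is convex and weak* closed. It is bounded because $e\in\operatorname{int}K$, so it is weak* compact.

**Proposition 4.2.** *Under* (H), *the set $\Lambda$ is nonempty and satisfies* (3.1).

*Proof.* Put $A=A_{\{0,\dots,N\}}$. We first show that
$$\big(A+\mathbb R(0,\hat z)\big)\cap(-\operatorname{int}K)=\emptyset .\tag{4.1}$$
Suppose that $p\in A$ and $p+\alpha(0,\hat z)\in-\operatorname{int}K$. Take $r_n,\xi_n,p_n$ as in Definition 3.1. For large $n$, there exist $(y_n,z_n)\in(F,G)(\hat x+\xi_n)$ with
$$(y_n-\hat y,z_n)\in r_n\big(p_n+\alpha(0,\hat z)\big)+(1-\alpha r_n)(0,\hat z)-K\subset-\operatorname{int}K .$$
Thus $\hat x+\xi_n$ is feasible and $y_n-\hat y\in-\operatorname{int}C$. This contradicts local weak minimality and proves (4.1).

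Now let $a\in A_{\{1,\dots,N\}}$. By (H), the cone
$$P=\operatorname{clcone}\big(\varphi_0(X_{\{0\}})+K\big)+L_{J_0}+\mathbb R(0,\hat z)+\mathbb R_+a$$
is convex. Suppose that it meets the open set $-\operatorname{int}K$. Since $\varphi_0$ has nonempty image, we can then find
$$\theta(p+l)+\alpha(0,\hat z)+\beta a\in-\operatorname{int}K$$
with $\theta>0$, $\beta\ge0$, $p\in\varphi_0(X_{\{0\}})+K$ and $l\in L_{J_0}$. Proposition 3.2 gives $\theta(p+l)+\beta a\in A$, contrary to (4.1).

Hence $P$ and $-\operatorname{int}K$ can be separated. This gives a nonzero $\lambda\in C^*\times D^*$ that is nonnegative on $P$. Since $\lambda(e)>0$, we may normalize it so that $\lambda\in\Lambda$, and $\lambda(a)\ge0$. The choice $a=0$ shows that $\Lambda\ne\emptyset$. By Proposition 3.2(i), every sum in (3.1) is an admissible choice of $a$. □

**Theorem 4.3** (Fritz John necessary optimality condition)**.** *Suppose that* (H) *holds. Then $\Lambda\ne\emptyset$. If $\Lambda$ has finite dimension $d$, there exist $(s^*,k^*)\in\Lambda$ and a set $I$ of at most $d$ nodes of $\mathcal T$ such that $(s^*,k^*)$ is universal for $(F_S,G_S)$ for every subtree $S$ disjoint from $I$. In particular,*
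$$\inf_{x\in X_S}\Big(s^*\big(M^{(m)}F_S(0,0,u_1,v_1,\dots)(x)\big)+k^*\big(M^{(m)}G_S(0,0,u_1,w_1,\dots)(x)\big)\Big)\ge0$$
*for all such $S$, all $m\ge1$ and all $(u_i,v_i,w_i)\in X_S\times(-C)\times(-D)$.*

*Proof.* By Proposition 4.2, $\Lambda$ is nonempty and Proposition 3.4 applies. The resulting functional is nonnegative on $A_S$ for every subtree $S$ disjoint from $I$. By Proposition 3.2(ii), it is universal for $(F_S,G_S)$. □

**Remark 4.4.** (i) For $N=0$ we have $X_{\{0\}}=X$, and the assertion $\Lambda\ne\emptyset$ contains [19, Theorem 4.2]. The proof in [19] also uses $\operatorname{int}D\ne\emptyset$. Here the minimizer may be local, the derivatives need not have full domain, and complementary slackness is included.

(ii) One may always take $F_0\equiv\{0\}$, $G_0\equiv\{0\}$ and $J_0$ of order one. Then $\varphi_0\equiv K$, so no convexity assumption remains. If $Y$ and $Z$ are finite dimensional, then $d\le\dim Y+\dim Z-1$, whatever $N$ and $X$ may be.

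(iii) A constraint that concerns a single term can be absorbed into its domain. It then does not enter this bound for $d$.

**Theorem 4.5** (Kuhn-Tucker necessary optimality condition)**.** *Suppose that* (H) *holds.*

(i) *If $\varphi_0(X_{\{0\}})$ meets $Y\times(-\operatorname{int}D)$, then $s^*\ne0$ for every $(s^*,k^*)\in\Lambda$.*

(ii) *Suppose that $\dim\Lambda=d<\infty$ and that there are $d+1$ pairwise disjoint subtrees $S$, each having a critical system $J$ for which $\psi_J(X_S)$ meets $Y\times(-\operatorname{int}D)$. Then $s^*\ne0$ in Theorem 4.3.*

*Proof.* In case (ii), one of the subtrees is disjoint from $I$. In both cases there is therefore a point $(y,z)$ with $z\in-\operatorname{int}D$ and $s^*(y)+k^*(z)\ge0$. If $s^*=0$, then $k^*\in D^*\setminus\{0\}$, so $k^*(z)<0$. This is a contradiction. □

For $N=0$, part (i) contains [19, Theorem 4.4]. The next result needs no bound on the dimension of $\Lambda$.

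**Theorem 4.6.** *Suppose that* (H) *holds and that $W$ is a Hilbert space. Put $\rho=\sup_{\lambda\in\Lambda}\|\lambda\|$. For every $\varepsilon>0$, there exist $\lambda\in\Lambda$ and a set $I$ of at most $14\rho^2/\varepsilon^2$ nodes such that $\lambda$ is $\varepsilon$-universal for $(F_S,G_S)$ for every subtree $S$ disjoint from $I$.*

*Proof.* Combine Propositions 4.2, 3.5 and 3.2(ii). □

We next apply Theorem 4.3 to single-valued data $F=\{f\}$ and $G=\{g\}$. We say that $\lambda$ is *universal on* a subspace $X'$ if it is universal for the map $\xi\mapsto(f,g)(\hat x+\xi)-(f,g)(\hat x)$ on $X'$.

**Corollary 4.7.** *Let $\Gamma$ be a finite graph of treewidth $\omega$ with vertex set $V$. Let $X=\prod_{j\in V}X^j$ and $\dim Y+\dim Z=d+1<\infty$. Suppose that $(f,g)$ is a finite sum of maps, each depending only on the variables of one clique of $\Gamma$.*

*At a local weak minimizer there exist a nonzero $(s^*,k^*)\in C^*\times D^*$ with $k^*(g(\hat x))=0$ and a set $V_0$ of at most $d(\omega+1)$ vertices with the following property. For every connected $U\subset V\setminus V_0$, the pair $(s^*,k^*)$ is universal on the space of vectors supported in $U$.*

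*Proof.* Take a tree decomposition with bags of size at most $\omega+1$. The subtrees belonging to the vertices of a clique meet pairwise. By Proposition 3.3(i), they have a common node, so each clique lies in a bag. Assign each summand to such a node, add the summands at each node, and take the distinguished term to be zero.

Apply Theorem 4.3, and let $V_0$ be the union of the bags at the nodes of $I$. If $U\subset V\setminus V_0$ is connected, the nodes whose bags meet $U$ form a subtree $S$ disjoint from $I$. Vectors supported in $U$ belong to $X_S$. The assertion follows from Remark 2.5. □

If $f$ and $g$ are directionally differentiable, the first-order inequalities for the components of $\Gamma-V_0$ can be added. Thus $s^*(f'(\hat x;x))+k^*(g'(\hat x;x))\ge0$ for every $x$ that vanishes on $V_0$, although these derivatives need not be convex.

**Corollary 4.8.** *Let $X$ be the space of Lipschitz maps $x:[0,1]\to\mathbb R^n$ with $x(0)=x(1)=0$, normed by $\|\dot x\|_\infty$. Let*
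$$(f,g)(x)=\int_0^1\Phi(t,x(t),\dot x(t))\,dt,$$
*where $\Phi$ is continuous with values in $\mathbb R\times\mathbb R^d$. Let $\hat x$ be a local minimizer of $f$ subject to $g\le0$.*

*Then there exist a nonzero $(s^*,k^*)\ge0$ with $k^*(g(\hat x))=0$ and a set $I\subset[0,1]$ of at most $d$ points with the following property. For every closed interval $\Theta\subset[0,1]\setminus I$, the pair $(s^*,k^*)$ is universal on the space of functions vanishing outside $\Theta$.*

*Proof.* Split the integral over $N$ equal intervals, arranged as a path, and take the distinguished term to be zero. Theorem 4.3 gives a normalized multiplier $\lambda_N$ and at most $d$ deleted intervals. Along a subsequence, $\lambda_N$ converges, the number of deleted intervals is constant, and their midpoints converge. Let $I$ be the set of limits of these midpoints.

Fix $\Theta$. For large $N$ in the subsequence, the intervals meeting $\Theta$ form a subtree with no deleted node. Hence $\lambda_N$ is universal on the stated space, and so is its limit. □

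We now show that these bounds cannot be lowered in general, even at a single prescribed order.

**Theorem 4.9.** *Let $m\ge1$ and $1\le q\le d$. Let $\Gamma$ consist of $q$ disjoint copies of any graph of treewidth $\omega$. There is a problem as in Corollary 4.7, with finite dimensional variables, locally Lipschitz data, $C=\mathbb R_+$ and $D=\mathbb R_+^d$, such that:*

(i) *$0$ is a global minimizer and $(f,g)(0)=0$;*

(ii) *for every nonzero $\lambda\ge0$ and every set $V_0$ of fewer than $q(\omega+1)$ vertices, there is a connected $U\subset V\setminus V_0$ such that* (2.2) *fails at order $m$ for the restriction of $(f,g)$ to the vectors supported in $U$.*

*Proof.* Let $\mathbf e_0,\dots,\mathbf e_d$ be the unit vectors of $\mathbb R^{d+1}$, let $\mathbf 1$ be their sum, and put
$$a_k=\frac1{d+2}\mathbf 1-\mathbf e_k,\qquad k=0,\dots,d.$$
Every nonzero $\lambda\ge0$ has $\lambda(a_k)<0$ when $k$ is the index of a largest coordinate of $\lambda$.

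Consider one copy of the graph, with the family $\mathcal B$ of Lemma 2.8. A *label* is a pair $\ell=(B,k)\in\mathcal B\times\{0,\dots,d\}$. Let $M$ be the number of labels. Vertex $j$ carries a real variable $x_{j,\ell}$ for each label $\ell=(B,k)$ with $j\in B$. Put $\eta_{j,\ell}=|x_{j,\ell}|^m$. Choose $j_B\in B$, and define
$$r_\ell=\eta_{j_B,\ell},\qquad\delta_\ell=\sum_{jj'\text{ an edge inside }B}|\eta_{j,\ell}-\eta_{j',\ell}| .$$
For each pair of distinct labels $\ell=(B,k)$ and $\ell'=(B',k')$, choose equal or adjacent vertices $j\in B$ and $j'\in B'$. Put $\mu_{\ell\ell'}=\min\{\eta_{j,\ell},\eta_{j',\ell'}\}$. Define
$$\Pi=M\Big(\sum_\ell\delta_\ell+\sum_{\{\ell,\ell'\}}\mu_{\ell\ell'}\Big),\qquad H=\sum_{\ell=(B,k)}r_\ell a_k+\Pi\,\mathbf 1 .$$
The map $H$ is locally Lipschitz and positively homogeneous of degree $m$. It is a sum of terms depending on one vertex or one edge. Let $(f,g)$ be the sum of the maps $H$ over the $q$ copies.

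(i) Since $B$ is connected, $\eta_{j,\ell}\ge r_\ell-\delta_\ell$ for $j\in B$. Let $\bar\ell=(\bar B,\bar k)$ maximize $r_\ell$. For $\ell\ne\bar\ell$,
$$r_\ell\le\mu_{\ell\bar\ell}+\delta_\ell+\delta_{\bar\ell}\le\Pi/M .$$
As $a_k\ge-\mathbf 1$, we obtain $H\ge r_{\bar\ell}\,a_{\bar k}$. Consequently, at each $x$,
$$(f,g)(x)\ge\sigma_1a_{k_1}+\dots+\sigma_qa_{k_q}$$
for some $\sigma_i\ge0$ and some indices $k_i$. If all $\sigma_i$ vanish, then $f(x)\ge0$. Otherwise, since $q\le d$, some index differs from all $k_i$, and the corresponding coordinate of $(f,g)(x)$ is positive. Then either $f(x)>0$ or $x$ is infeasible.

(ii) Some copy contains at most $\omega$ vertices of $V_0$. In this copy, some $B\in\mathcal B$ is disjoint from $V_0$. Take $U=B$, choose $k$ with $\lambda(a_k)<0$, and put $\ell=(B,k)$. Let $u$ have coordinates $x_{j,\ell}=1$ for $j\in B$, with all other coordinates zero. Then $(f,g)(u)=a_k$.

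If $m=1$, continuity and homogeneity give $a_k\in\varphi_J(u)$. If $m\ge2$, take $u_1=u$ and all other entries of $J$ equal to zero. Since
$$t^{-m}(f,g)(tu+t^mx')=(f,g)(u+t^{m-1}x')\to a_k\qquad(t\to0^+,\ x'\to0),$$
we have $a_k\in\varphi_J(0)$. In both cases (2.2) fails. □

With $q=d$, the bound $d(\omega+1)$ in Corollary 4.7 is attained. By the proof of that corollary, the bound $d$ in Theorem 4.3 is therefore also best possible. With $q=d=1$, the worst-case number of variables that must be fixed is exactly $\omega+1$, for every graph.

The following example illustrates Theorem 4.3.

**Example 4.10.** Let $X=\mathbb R^3$, $Y=Z=\mathbb R$ and $C=D=\mathbb R_+$. Write $t^\pm=\max\{\pm t,0\}$. For $i=1,2,3$, let $F_i=f_i+C$ and $G_i=g_i+D$, where
$$(f_1,g_1)=|x_1|(1,-1),\qquad(f_2,g_2)=x_2^+(-5,6)+x_2^-(5,-9),\qquad(f_3,g_3)=x_3^4(-1,\alpha).$$
Take the distinguished term and all base points to be zero, and let $\mathcal T$ be the path $1,2,3$. Then $d=1$. Write $f=\sum f_i$ and $g=\sum g_i$.

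For $\alpha=2$, the origin is a minimizer, because $f+g\ge0$ when $x_2\ge0$ and $2f+g\ge0$ when $x_2\le0$. The image of the first-order derivative contains $(-5,6)$ and $(5,-9)$, and
$$6(-5,6)+5(5,-9)=(-5,-9).$$
So the conclusion of [19, Theorem 4.2] fails for $m=1$, and its convexity assumption cannot hold.

In Theorem 4.3, node $2$ must therefore be deleted, for any $\alpha$. Node $1$ gives $s^*\ge k^*$ at order one, and node $3$ gives $\alpha k^*\ge s^*$ at order four. For $\alpha=2$, both inequalities hold with $s^*=k^*>0$. For $\alpha<1$, no multiplier satisfies both, so the theorem shows that the origin is not a local minimizer.

The last example shows that the order $\varepsilon^{-2}$ in Theorem 4.6 is optimal.

**Example 4.11.** Let $X=\mathbb R^N$, $Y=\mathbb R\times\ell^2$, $Z=\{0\}$, $C=\{(\alpha,b):\alpha\ge\|b\|\}$ and $e=(1,0)$. Take the distinguished term to be zero, and put
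$$F_i(x)=\big\{\big(-|x_i|/\sqrt N,\ x_i\mathbf e_i\big)\big\},\qquad i=1,\dots,N,$$
where $(\mathbf e_i)$ is the standard basis of $\ell^2$. By the Cauchy-Schwarz inequality, the origin is a weak minimizer. Here $\Lambda=\{(1,\mu):\|\mu\|\le1\}$ and $\rho=\sqrt2$.

Both vectors $p=(-1/\sqrt N,\pm\mathbf e_i)$ belong to the image of the first-order derivative at node $i$. For every $\lambda\in\Lambda$, one of them satisfies
$$\lambda(p)\le-1/\sqrt N\le-\|p\|/\sqrt{2N}.$$
Hence all $N$ nodes must be deleted whenever $N<1/(2\varepsilon^2)$. In particular, the exact rule admits no bound independent of $N$ for general infinite dimensional $\Lambda$.

## 5 Conclusions

For sums of set-valued maps and cones with nonempty interiors, the convexity assumption of [19] is needed for one distinguished term only. When its normalized multipliers form a set of finite dimension $d$, deleting at most $d$ nodes leaves one multiplier that works on each remaining subtree, at all orders and in all critical directions. This bound is exact. In Hilbert image spaces, the same holds up to a relative error $\varepsilon$ with $O(\varepsilon^{-2})$ deleted nodes, and this order is optimal.

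The results make no assertion about the deleted terms, or about directions that become critical only by cancellation between different remaining subtrees. For a problem with no additive splitting, they reduce to the rule of [19] with the refinements in Remark 4.4(i).
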